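\documentclass[11pt, journal, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pmm}{\{-1,1\}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lam}{\boldsymbol{\lambda}}

\begin{document}

\title{On Outer Bounds for Non-Interactive Source Simulation via Extremal Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outer bounds for non-interactive source simulation (NISS) with a binary memoryless source and arbitrary finite output alphabets are studied. A short, self-contained proof is given of the computable outer bound of Shirani and Heidari, in a corrected form. A correction is unavoidable, because the bound is false as printed: it requires uniform input marginals and a nonnegative correlation coefficient, and a factor $1/2$ in its upper half must be replaced by $2$. Under these two assumptions, the corrected upper half is proved with the best possible factor, and the lower half is proved in a stronger form than printed. The proof compares the source with the two extremal couplings of its marginals. It needs neither the bound on the degree-one Fourier weight nor the partition of Fourier coefficients by sign on which the earlier proofs rest. The same argument gives a replacement bound for binary sources with arbitrary nonconstant marginals.
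\end{abstract}

\section{Introduction}

In non-interactive source simulation (NISS), Alice holds $X^d$ and Bob holds $Y^d$, where the pairs $(X_i,Y_i)$ are independent and identically distributed (IID) according to $P_{X,Y}$. Each agent computes an output from their own sequence and private randomness, and no messages are exchanged. The question is which joint distributions $Q_{U,V}$ the two outputs can approach as $d$ grows. It underlies common randomness generation, correlation distillation, and distributed coordination; see the survey \cite{YTsurvey}.

Witsenhausen \cite{Wit} derived necessary conditions from maximal correlation, and Kamath and Anantharam \cite{KA} derived further ones from hypercontractivity. The approximate version of the problem was shown to be decidable in \cite{GKS,DMN}, and a polynomial bound on its sample complexity for each fixed finite source was recently given in \cite{Wang}. For doubly symmetric binary sources and binary outputs, Yu and Tan \cite[Theorem 1]{YT} obtained closed-form bounds by Fourier analysis. Shirani and Heidari \cite[Theorem 2]{SH} extended one pair of these bounds to finite output alphabets, and their framework was developed further in \cite{SS}.

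The proofs in \cite{YT} and \cite{SH} have the same three parts. First, the degree-one Fourier term is isolated and estimated through the linear programming bound of Fu, Wei, and Yeung \cite{FWY} on the average distance of a code. Second, the higher-degree terms are partitioned by sign, following Pichler, Piantanida, and Matz \cite{PPM}. Third, the sum and the difference of the two signed parts are bounded, and the estimates are recombined. When both agents use the same function, the partition can be skipped \cite[Section V]{YTLP}. That argument still needs a degree-one estimate, and its Cauchy--Schwarz extension to two functions does not imply the upper bound considered here \cite[Remark 2]{YT}.

In this paper, the three parts are replaced by one identity for each half of the bound. For a fixed pair of functions, the covariance of the outputs is a polynomial $K(t)$ in the input correlation $t$. For uniform marginals, $K(1)$ and $K(-1)$ correspond to the couplings $Y=X$ and $Y=-X$, and they obey trivial bounds. We write $K(\rho)$ as a combination of these two values plus a remainder which the Cauchy--Schwarz inequality controls. The contributions are as follows:
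\begin{itemize}[leftmargin=*]
\item To prove the outer bound of \cite[Theorem 2]{SH}, with one factor corrected, for uniform input marginals, $\rho\geq 0$, and all finite output alphabets and output marginals (Theorem \ref{th:1}). The whole proof consists of Lemmas \ref{lem:1} and \ref{lem:2} and an averaging step. It also yields all four bounds of \cite[Theorem 1]{YT}.
\item To show that the statement printed in \cite{SH} is false, and that the corrected factor and both assumptions are needed (Proposition \ref{prop:1}).
\item To give a bound for every binary source with nonconstant marginals, by the same argument (Theorem \ref{th:2}).
\end{itemize}
The other theorem of \cite{SH}, a description of the feasible set through extreme points, is not needed for the computable bound and is not reproved here. Its inner bound rests on a lemma that fails (Remark \ref{rem:inner}).

The ingredients of our proof are known. Lemma \ref{lem:1} is standard \cite{Wit,OD}. The constraint at $t=1$ is used in \cite{PPM,YT}, and our identity for the lower half is a linear form of their sign partition. The constraint at $t=-1$ is a two-function version of the one selected by the dual solution in \cite{FWY}, as described in \cite[Section II]{YTLP}. Combining such constraints to control a spectrum is the method of Delsarte \cite{Del}. What is new, to our knowledge, is the single combination \eqref{eq:idup} and its biased version, which make a separate treatment of degree one unnecessary.

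{\em Notation:} We write $[d]=\{1,\dots,d\}$, $\bar a=1-a$, and $a\wedge b=\min(a,b)$. The indicator of an event is $\mathbf{1}(\cdot)$, and $0^0=1$.

\section{Problem Formulation and Preliminaries}

Throughout, $X$ and $Y$ are nonconstant and take values in $\pmm$, and $\rho$ is their Pearson correlation coefficient. The output alphabets $\cU$ and $\cV$ are finite, contain the symbol $0$, and have at least two elements. As in \cite{SH}, let $\cU_\phi=\cU\setminus\{0\}$ and $\cV_\phi=\cV\setminus\{0\}$. Fix output marginals $Q_U,Q_V$, and put $a_u=Q_U(u)$ and $b_v=Q_V(v)$.

\begin{Definition}[\textbf{Feasible Distribution}]
A distribution $Q_{U,V}$ is feasible if it is the limit in total variation of the laws of pairs $(U_d,V_d)$ such that $U_d-X^d-Y^d-V_d$ is a Markov chain.
\end{Definition}

\begin{Definition}[\textbf{Correlation Vectors} \cite{SH}]
The set $\cE=\cE(P_{X,Y},Q_U,Q_V)$ consists of the vectors $\mathbf e=(e_{u,v})_{u\in\cU_\phi,v\in\cV_\phi}$ of the form
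\[
e_{u,v}=\lim_{d\to\infty}\EE\big(f_{d,u}(X^d)\,g_{d,v}(Y^d)\big),
\]
where $f_{d,u},g_{d,v}:\pmm^d\to[-1,1]$ satisfy $\EE f_{d,u}\to 2a_u-1$, $\EE g_{d,v}\to 2b_v-1$, $\sum_u(1+f_{d,u})\leq 2$, and $\sum_v(1+g_{d,v})\leq 2$. Given weights $\lambda_{u,v}\geq 0$ with sum one, $t^{\lam,-}$ and $t^{\lam,+}$ are the infimum and supremum of $\sum_{u,v}\lambda_{u,v}e_{u,v}$ over $\cE$.
\end{Definition}

Our bounds do not use the constraints on $\sum_u f_{d,u}$ and $\sum_v g_{d,v}$. For random variables $F,G$ with means $a,b$, we have
\begin{equation}\label{eq:shift}
\EE\big((2F-1)(2G-1)\big)=(2a-1)(2b-1)+4\big(\EE(FG)-ab\big).
\end{equation}
Let $Q_{U,V}$ be feasible with marginals $Q_U,Q_V$. Taking $F=P(U_d=u\mid X^d)$ and $G=P(V_d=v\mid Y^d)$ shows that $\cE$ contains the vector with entries
\[
e_{u,v}=(2a_u-1)(2b_v-1)+4\big(Q_{U,V}(u,v)-a_ub_v\big).
\]
Hence bounds on $t^{\lam,\pm}$ are outer bounds on the set of feasible distributions.\footnote{Parts of \cite{SH} identify $e_{u,v}$ with $2Q_{U,V}(u,v)-1$. We follow the definition of $\cE$ given there, which is also what the proof of \cite[Theorem 2]{SH} uses. The relation displayed here agrees with \cite[Lemma 2]{SS}.}

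\textbf{Boolean Fourier Expansion:}
Let $\phi(x)=(x-\EE X)/\sqrt{\Var X}$ and $\psi(y)=(y-\EE Y)/\sqrt{\Var Y}$. The functions $1,\phi,\psi,\phi\psi$ form an orthonormal basis under $P_X\times P_Y$. Therefore, a coupling of $P_X$ and $P_Y$ with correlation coefficient $t$ equals
\[
P_t(x,y)=P_X(x)P_Y(y)\big(1+t\,\phi(x)\psi(y)\big),
\]
and in particular $P_{X,Y}=P_\rho$. We call $t$ \emph{admissible} if $P_t\geq0$. For uniform marginals, $P_t(x,y)=(1+txy)/4$, so every $t\in[-1,1]$ is admissible. The parities $\phi_\cS(x^d)=\prod_{i\in\cS}\phi(x_i)$, $\cS\subseteq[d]$, form an orthonormal basis under $P_X^d$, as do the analogous $\psi_\cS$ under $P_Y^d$.

Given $F,G:\pmm^d\to[0,1]$, we use the notation
\begin{equation}\label{eq:not}
a=\EE F(X^d),\qquad b=\EE G(Y^d),\qquad \sigma=\sqrt{a\bar ab\bar b},\qquad K(t)=\EE_t\big(F(X^d)G(Y^d)\big)-ab,
\end{equation}
where $t$ is admissible and $\EE_t$ is the expectation under $P_t^d$.

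\begin{Lemma}\label{lem:1}
There are real numbers $c_1,\dots,c_d$ with $\sum_k|c_k|\leq\sigma$ such that, for every admissible $t$,
\begin{equation}\label{eq:K}
K(t)=\sum_{k=1}^dc_kt^k\qquad\text{and}\qquad -ab\leq K(t)\leq a\wedge b-ab .
\end{equation}
\end{Lemma}

\begin{proof}
Let $F_\cS=\EE(F\phi_\cS)$ and $G_\cS=\EE(G\psi_\cS)$. Since $\prod_i(1+t\phi(x_i)\psi(y_i))=\sum_\cS t^{|\cS|}\phi_\cS(x^d)\psi_\cS(y^d)$, we have $\EE_t(FG)=\sum_\cS t^{|\cS|}F_\cS G_\cS$. The empty set contributes $ab$, so we take $c_k=\sum_{|\cS|=k}F_\cS G_\cS$. By the Cauchy--Schwarz inequality and Parseval's identity, $\sum_k|c_k|\leq\sqrt{\Var F\,\Var G}$. This is at most $\sigma$ because $F^2\leq F$ and $G^2\leq G$. The bounds on $K(t)$ follow from $0\leq FG\leq F\wedge G$.
\end{proof}

\section{Comparing the Source with Its Extremal Couplings}

The next lemma is the core of the proof.

\begin{Lemma}\label{lem:2}
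Let $P_X$ and $P_Y$ be uniform, and let $\rho\in[0,1]$. For all $F,G:\pmm^d\to[0,1]$,
\begin{equation}\label{eq:core}
-\rho(ab+\sigma)\;\leq\;2K(\rho)\;\leq\;(\rho-\rho^2)(ab+\sigma)+\rho^2(a\wedge b-ab+\sigma).
\end{equation}
\end{Lemma}

\begin{proof}
For $k\geq1$, put
\[
\ell_k=2\rho^{k-1}-1,\qquad m_k=2\rho^{k-1}-\rho+(1-\rho)(-1)^k .
\]
All of these numbers lie in $[-1,1]$. This is clear for $\ell_k$ and for $m_1=1$. For $k\geq2$ we have $|2\rho^{k-1}-\rho|\leq\rho$, so $|m_k|\leq\rho+(1-\rho)=1$. Comparing the coefficients of $c_k$ gives
\begin{align}
2K(\rho)&=\rho K(1)+\rho\sum_k\ell_kc_k,\label{eq:idlow}\\
2K(\rho)&=\rho^2K(1)-(\rho-\rho^2)K(-1)+\rho\sum_km_kc_k.\label{eq:idup}
\end{align}
By Lemma \ref{lem:1}, both sums have absolute value at most $\sigma$. Now use $K(1)\geq-ab$ in \eqref{eq:idlow}, and use $K(1)\leq a\wedge b-ab$ and $K(-1)\geq-ab$ in \eqref{eq:idup}.
\end{proof}

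\section{A Computable Outer Bound}

With all sums taken over $u\in\cU_\phi$ and $v\in\cV_\phi$, define
\begin{align*}
&\theta_\phi=\sum\lambda_{u,v}(2a_u-1)(2b_v-1),\qquad \theta_\rho=\sum\lambda_{u,v}\sqrt{a_ub_v},\\
&\theta_1=\sum\lambda_{u,v}a_u\bar b_v,\qquad \theta_2=\sum\lambda_{u,v}a_ub_v,\qquad
\theta_3=\Big(\sum\lambda_{u,v}a_u\bar a_u\Big)^{1/2}\Big(\sum\lambda_{u,v}b_v\bar b_v\Big)^{1/2}.
\end{align*}
Here $\theta_i$ is the quantity called $\theta_{\rho^2,i}$ in \cite{SH}. For a constant $c$, let
\[
\theta^-_c=\theta_\phi-2\rho\theta_\rho-c\rho^2(\theta_2+\theta_3),\qquad
\theta^+_c=\theta_\phi+2\rho\theta_\rho+c\rho^2(-\theta_\rho+\theta_1+\theta_3).
\]
The statement printed in \cite[Theorem 2]{SH} is $\theta^-_{1/2}\leq t^{\lam,-}\leq t^{\lam,+}\leq\theta^+_{1/2}$. The bound of Yu and Tan, which it is said to recover for binary outputs, corresponds to $c=2$. The discrepancy arises in \cite[Appendix B]{SH}, where factors of $4$ are dropped; for instance, $1-(2a-1)^2$ is replaced by $a\bar a$.

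\begin{Theorem}\label{th:1}
Let $P_X$ and $P_Y$ be uniform, and let $\rho\geq0$. For all finite $\cU,\cV$, all $Q_U,Q_V$, and all weights $\lam$,
\[
\theta_\phi-2\rho\theta_\rho\;\leq\;t^{\lam,-}\;\leq\;t^{\lam,+}\;\leq\;\theta_\phi+2\rho\theta_\rho+2\rho^2(-\theta_\rho+\theta_1+\theta_3).
\]
In particular, $\theta_c^-\leq t^{\lam,-}$ for every $c\geq0$, and $t^{\lam,+}\leq\theta_2^+$.
\end{Theorem}

\begin{proof}
We have $a\wedge b-ab\leq a\bar b$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
ab+\sigma=\sqrt{ab}\,\Big(\sqrt{ab}+\sqrt{\bar a\bar b}\Big)\leq\sqrt{ab}.
\end{equation}
Hence Lemma \ref{lem:2} gives
\begin{equation}\label{eq:pair}
-2\rho\sqrt{ab}\;\leq\;4K(\rho)\;\leq\;2\rho\sqrt{ab}+2\rho^2\big(-\sqrt{ab}+a\bar b+\sigma\big).
\end{equation}
Let $\mathbf e\in\cE$. Apply \eqref{eq:pair} to $F=(1+f_{d,u})/2$ and $G=(1+g_{d,v})/2$, and let $d\to\infty$. By \eqref{eq:shift} and continuity, \eqref{eq:pair} holds with $a=a_u$, $b=b_v$, and $e_{u,v}-(2a_u-1)(2b_v-1)$ in place of $4K(\rho)$. Multiply by $\lambda_{u,v}$ and sum. The result follows since $\sum\lambda_{u,v}(a_u\bar a_ub_v\bar b_v)^{1/2}\leq\theta_3$, again by the Cauchy--Schwarz inequality.
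\end{proof}

\begin{Remark}
Replacing $Y$ by $-Y$ leaves $\cE$ unchanged. So for $\rho<0$, Theorem \ref{th:1} holds with $|\rho|$ in place of $\rho$.
\end{Remark}

\begin{Remark}
Theorem 1 of \cite{YT} gives four bounds on $q=ab+K(\rho)$ for uniform marginals, $\rho\geq0$, and $a\leq b\leq1/2$. Each is combined there with the trivial bounds $0\leq q\leq a$ where appropriate, and all four follow from Lemma \ref{lem:2}. The first upper bound is the right side of \eqref{eq:pair}. The two lower bounds equal $ab-\frac\rho2\sqrt{ab}$ minus $\frac{\rho^2}{2}(ab+\sigma)$ and minus $\frac{\rho^2}{2}(a+b-2ab-\sqrt{ab})$, respectively. Both subtracted terms are nonnegative, the second because $a+b\geq2\sqrt{ab}$ and $\sqrt{ab}\leq1/2$. The second upper bound is $\sqrt{h(a)h(b)}$, where $h(z)=(1-\rho^2)z^2+\frac{\rho+\rho^2}{2}z$. By \eqref{eq:core}, \eqref{eq:cs}, and the Cauchy--Schwarz inequality,
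\[
q\leq(1-\rho^2)ab+\frac\rho2(ab+\sigma)+\frac{\rho^2}{2}(a\wedge b)\leq(1-\rho^2)ab+\frac{\rho+\rho^2}{2}\sqrt{ab}\leq\sqrt{h(a)h(b)}.
\]
We do not recover the sharper bounds of \cite{YTLP} for a single function of mean less than $1/4$.
\end{Remark}

The following proposition shows that each difference between Theorem \ref{th:1} and the printed upper bound is forced.

\begin{Proposition}\label{prop:1}
Let $\cU=\cV=\{0,1\}$, so that $\lambda_{1,1}=1$.
\\\textbf{i)} For uniform input marginals, $\rho\in(0,1]$, and $a_1=b_1=1/4$, we have $t^{\lam,+}=\theta_2^+>\theta_c^+$ for every $c<2$.
\\\textbf{ii)} For uniform input marginals, $\rho<0$, and $a_1=b_1=1/2$, we have $t^{\lam,+}>\theta_c^+$ for every $c$.
\\\textbf{iii)} Fix $c$ and input marginals that are not both uniform. There are $Q_U,Q_V$ such that, for all sufficiently small $\rho>0$, either $t^{\lam,+}>\theta^+_c$ or $t^{\lam,-}<\theta_c^-$.
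\end{Proposition}

\begin{proof}
See Appendix \ref{app:1}.
\end{proof}

\section{Sources with Biased Marginals}

By Proposition \ref{prop:1}, a bound for biased sources must take a different form. It is obtained by moving the comparison points $\pm1$ to the ends of the admissible interval. Let $p=P_X(1)$, $p'=P_Y(1)$, and $\tau=\sqrt{p\bar pp'\bar p'}$. Then $P_t(x,y)=P_X(x)P_Y(y)+xy\,t\tau$, so the admissible values form the interval $[-s,r]$, where
\[
r=\frac{p\bar p'\wedge\bar pp'}{\tau},\qquad s=\frac{pp'\wedge\bar p\bar p'}{\tau}.
\]
Both numbers lie in $(0,1]$, since the minimum of two positive numbers is at most their geometric mean. After replacing $Y$ by $-Y$ if necessary, we may assume that $\rho\geq0$.

\begin{Theorem}\label{th:2}
Let $P_{X,Y}$ be a binary source with nonconstant marginals and $\rho\geq0$. Put $\alpha=\rho/r$ and $\beta=\rho(1-\alpha)/s$. For all $F,G:\pmm^d\to[0,1]$, in the notation \eqref{eq:not},
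\begin{equation}\label{eq:biased}
-\alpha\,ab-\rho\sigma\;\leq\;2K(\rho)\;\leq\;\alpha^2(a\wedge b-ab)+\beta\,ab+\rho\sigma .
\end{equation}
For every such source, each of the two inequalities is attained by some pair of nonconstant functions. Moreover, for all finite $\cU,\cV$, all $Q_U,Q_V$, and all weights $\lam$,
\begin{equation}\label{eq:biasedavg}
\theta_\phi-2(\alpha\theta_2+\rho\theta_3)\;\leq\;t^{\lam,-}\;\leq\;t^{\lam,+}\;\leq\;\theta_\phi+2(\alpha^2\theta_1+\beta\theta_2+\rho\theta_3).
\end{equation}
\end{Theorem}

\begin{proof}
Since $\rho$ is admissible, $\alpha\in[0,1]$. For $k\geq 1$, put
\[
\ell_k=r^{k-1}(2\alpha^{k-1}-1),\qquad m_k=r^{k-1}(2\alpha^{k-1}-\alpha)-(1-\alpha)(-s)^{k-1}.
\]
As before, $|\ell_k|\leq1$, $m_1=1$, and $|m_k|\leq\alpha+(1-\alpha)=1$ for $k\geq2$. Comparing the coefficients of $c_k$ gives
\[
2K(\rho)=\alpha K(r)+\rho\sum_k\ell_kc_k=\alpha^2K(r)-\beta K(-s)+\rho\sum_km_kc_k ,
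\]
and Lemma \ref{lem:1} yields \eqref{eq:biased}. Taking limits and averaging as in the proof of Theorem \ref{th:1} yields \eqref{eq:biasedavg}.

For the equality cases, take $F=\mathbf 1(x_1=x)$ and $G=\mathbf 1(y_1=y)$ with $x,y\in\pmm$. Then $\sigma=\tau$ and $K(\rho)=xy\rho\tau$. Choose $y=-x$ with $P_X(x)P_Y(y)=r\tau$. Then $ab=r\tau$, and the left side of \eqref{eq:biased} equals $-2\rho\tau$. Next choose $y=x$ with $P_X(x)P_Y(y)=s\tau$. Then $ab=s\tau$ and $a\wedge b-ab=r\tau$, and the right side equals $2\rho\tau$.
\end{proof}

For uniform marginals, $r=s=1$ and \eqref{eq:biased} is Lemma \ref{lem:2}.

\section{Conclusion}

The computable outer bound of \cite{SH} was corrected and, for uniform input marginals and nonnegative correlation, derived from two linear identities for the covariance polynomial. The same identities give a bound for biased binary sources. The argument relies on the couplings of two binary marginals forming a one-parameter family. Whether it has a useful counterpart for larger input alphabets is left open.

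\appendices
\section{Proof of Proposition \ref{prop:1}}\label{app:1}

\textbf{i)} Let $F=\mathbf 1(x_1=x_2=1)$ and $G=\mathbf 1(y_1=y_2=1)$. Then $\EE(FG)=(1+\rho)^2/16$, so by \eqref{eq:shift} the set $\cE$ contains the point $\frac14+\frac\rho2+\frac{\rho^2}{4}$. Here $\theta_\phi=\theta_\rho=\frac14$ and $\theta_1=\theta_3=\frac3{16}$, so $\theta_c^+=\frac14+\frac\rho2+\frac{c\rho^2}{8}$. Thus $t^{\lam,+}\geq\theta_2^+>\theta_c^+$ for $c<2$, and Theorem \ref{th:1} gives $t^{\lam,+}=\theta_2^+$.

\textbf{ii)} Here $\theta_\phi=0$, $\theta_\rho=\frac12$, and $\theta_1=\theta_3=\frac14$, so $\theta_c^+=\rho<0$. The constant functions $F=G=\frac12$ show that $0\in\cE$.

\textbf{iii)} Let $x$ and $y$ be least likely values of $X$ and $Y$, and take $F=\mathbf 1(x_1=x)$ and $G=\mathbf 1(y_1=y)$. Their means satisfy $a,b\leq\frac12$, with at least one inequality strict, so $\sqrt{\bar a\bar b}>\frac12$. Choose $a_1=a$ and $b_1=b$. Since $K(\rho)=xy\rho\sigma$, the set $\cE$ contains a point at distance $4\rho\sigma=4\sqrt{\bar a\bar b}\,\rho\theta_\rho$ from $\theta_\phi$. On the other hand, $|\theta_c^\pm-\theta_\phi|\leq2\rho\theta_\rho+O(\rho^2)$. For small $\rho>0$, the point therefore lies outside $[\theta_c^-,\theta_c^+]$. \qed

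\begin{Remark}\label{rem:inner}
The inner bound in \cite[Theorem 1]{SH} is deduced from \cite[Lemma 5]{SH}. That lemma asserts that one may keep the entries of a feasible $Q_{U,V}$ on a rectangle in $\cU_\phi\times\cV_\phi$, reset the other entries on $\cU_\phi\times\cV_\phi$ to $a_ub_v$, and retain feasibility. Let $X=Y$ be uniform, let $\cU=\cV=\{0,1,2\}$, and let $U=V$ be uniform on $\{1,2\}$. This distribution is feasible, and it is the maximizer for $\lambda_{1,1}=\lambda_{2,2}=\frac12$. The rectangle $\{1\}\times\{1\}$ produces the entries $\frac12,\frac14,\frac14,\frac14$, whose sum exceeds one.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{YTsurvey}
L. Yu and V. Y. F. Tan, ``Common information, noise stability, and their extensions,'' \emph{Found. Trends Commun. Inf. Theory}, 2022, arXiv:2211.01788.

\bibitem{Wit}
H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, 1975.

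\bibitem{KA}
S. Kamath and V. Anantharam, ``On non-interactive simulation of joint distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.

\bibitem{GKS}
B. Ghazi, P. Kamath, and M. Sudan, ``Decidability of non-interactive simulation of joint distributions,'' in \emph{Proc. FOCS}, 2016.

\bibitem{DMN}
A. De, E. Mossel, and J. Neeman, ``Non interactive simulation of correlated distributions is decidable,'' in \emph{Proc. SODA}, 2018.

\bibitem{Wang}
H. Wang, ``Polynomial sample complexity of noninteractive simulation over finite alphabets,'' arXiv:2611.11974, 2026.

\bibitem{YT}
L. Yu and V. Y. F. Tan, ``On non-interactive simulation of binary random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021, arXiv:1904.03932.

\bibitem{SH}
F. Shirani and M. Heidari, ``On non-interactive source simulation via Fourier transform,'' arXiv:2212.09239, 2022.

\bibitem{SS}
H. A. Salehi and F. Shirani, ``On non-interactive simulation of distributed sources with finite alphabets,'' arXiv:2403.00989, 2024.

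\bibitem{FWY}
F.-W. Fu, V. K. Wei, and R. W. Yeung, ``On the minimum average distance of binary codes: Linear programming approach,'' \emph{Discrete Appl. Math.}, vol. 111, 2001.

\bibitem{PPM}
G. Pichler, P. Piantanida, and G. Matz, ``Dictator functions maximize mutual information,'' \emph{Ann. Appl. Probab.}, vol. 28, 2018.

\bibitem{YTLP}
L. Yu and V. Y. F. Tan, ``An improved linear programming bound on the average distance of a binary code,'' arXiv:1910.09416, 2019.

\bibitem{OD}
R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Del}
P. Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no. 10, 1973.

\end{thebibliography}

\end{document}
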